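# Sharp Rates and Lower Bounds for Boundary Policy Iteration in Real Option Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dianetti, Ferrari and Xu compute the exercise boundary of an entropy-regularized real option by policy iteration. For geometric Brownian motion they prove convergence, without a rate. We bound the error of their scheme from both sides, under exact policy evaluation, in exponential Lévy models with completely monotone jumps. For geometric Brownian motion the order of convergence is exactly two. In the CGMY family, convergence can be superlinear, linear, polynomial or logarithmic, or can fail. In the variance gamma model with positive drift, accuracy $\varepsilon$ requires $\exp(\Theta(1/\varepsilon))$ iterations, and in other models convergence is arbitrarily slow. These lower bounds extend to every memoryless, model-agnostic rule that treats each probability level separately and never overshoots for any increasing profit. Finally, crashes of a suitable fixed size, however rare, can make the scheme overshoot irreversibly.

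## 1. Introduction

A firm that may abandon a project for a fixed payment should do so when its economic indicator falls to a threshold. Dianetti, Ferrari and Xu [7] proposed to learn this threshold through an entropy-regularized problem, in which exit is randomized and the threshold becomes a reflection boundary. Their policy iteration evaluates the current boundary and then lowers it to the nearest zero of a mixed second derivative of the value. They prove convergence for geometric Brownian motion, give no rate, and expect the results to extend to more general settings.

The update makes no reference to the dynamics. A learner who does not know the model could therefore run it on an indicator that jumps. We determine what happens then, and how much a better update of the same kind could gain. Policy evaluation is exact throughout, so the obstructions we find are not statistical.

Our contributions are as follows. First, we show that for Lévy processes with completely monotone jumps a single function controls the iteration (Theorem 3.2). It is the ratio $R=U/u$ of the distribution function to the density of the largest fall below the initial position before an exponential time. This gives a necessary and sufficient condition for convergence.

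It also gives exact rates. Let $\delta_k$ be the error in the logarithm of the threshold after $k$ iterations. For a CGMY process with volatility $\sigma$, drift $d>0$, jump scale $C$ and index $\alpha\in[-1,2)\setminus\{1\}$, Theorem 3.4 yields the following.

| Dynamics | Behaviour of the error |
|---|---|
| $\sigma>0$, $\alpha<1$ | $\delta_{k+1}\asymp\delta_k^2$ |
| $\sigma>0$, $1<\alpha<2$ | $\delta_{k+1}\asymp\delta_k^{3-\alpha}$ |
| $\sigma=0$, $1<\alpha<2$ | $\delta_{k+1}\sim(1-\alpha/2)\,\delta_k$ |
| $\sigma=0$, $0<\alpha<1$ | $\delta_k\asymp k^{-\alpha/(1-\alpha)}$ |
| $\sigma=0$, $\alpha=0$ (variance gamma) | $\delta_k\sim d/(C\log k)$ |
| $\sigma=0$, $\alpha<0$ | $\delta_k$ does not tend to $0$ |

In the Brownian model of [7] with positive growth rate and small volatility, the quadratic phase starts only after order $\sigma^{-2}/\log(1/\sigma)$ iterations (Theorem 3.3).

Second, we show that no rate holds for all the models in which the scheme converges, even if smooth fit is assumed (Theorem 4.1).

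Third, we show that a longer step cannot cure this. Consider rules that see only the current evaluation at one probability level, and that never pass the optimal threshold for any increasing profit. Among these, the update of [7] takes the longest possible step (Theorem 4.3). The proof constructs a second model that returns exactly the same evaluation, but whose optimal threshold lies just beyond the updated one. Proposition 4.5 adds that the assumption on the jumps cannot be dropped.

**Related literature.** The closest work is [7]. Its update is inspired by the moving boundary method of Kumar and Muthuraman [11], which Muthuraman [14] adapted to American options. The companion paper [8] uses a different update and proves policy improvement in several dimensions. Rates are available for policy iteration on a stopping intensity [5, 9]. Recently Wang and Zhou [17] characterized convergence when the cap on the intensity grows, and obtained sharp rates for linear caps. Those schemes do not move a boundary by a derivative condition, and we know of no earlier rate or iteration lower bound for the scheme of [7].

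The solution of the control problem itself is not new. It is the Wiener–Hopf solution of monotone stopping problems [3, 10]. The link between smooth fit and an atom of the running infimum is due to Alili and Kyprianou [1]. We also rely on the structure of Wiener–Hopf factors found by Rogers [15] and developed by Kwaśnicki [12].

Section 2 sets up the problem. Section 3 gives the rates and Section 4 the limits to improvement. Proofs are in Section 5, and Section 6 concludes.

## 2. The entropy-regularized real option problem with jumps

Fix a discount rate $\rho>0$, an exit payment $\kappa>0$ and a temperature $\lambda>0$. The logarithm of the indicator is $X_t=x+Z_t$, where $Z$ is a Lévy process. The running profit is $f(X_t)$.

**Assumption 2.1.**

(a) $Z$ has completely monotone jumps: its Lévy measure has a density $n$, possibly zero, such that $n(z)$ and $n(-z)$ are completely monotone on $(0,\infty)$.

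(b) $Z$ is not nondecreasing, and $\mathbb E e^{Z_1}<e^\rho$.

**Assumption 2.2.** $f\in C^2(\mathbb R)$, $f(-\infty)=0$, $f'>0$ and $0\le f''\le f'$.

Every model of [7] satisfies both assumptions after passing to logarithms. The basic example is $f(x)=e^{\theta x}$ with $0<\theta<1$. The regularized problem is

$$V^\lambda(x,y)=\sup_Y\ \mathbb E\int_0^\infty e^{-\rho t}\big((f(X_t)-\rho\kappa)Y_t-\lambda Y_t\log Y_t\big)\,dt, \tag{2.1}$$

over adapted, nonincreasing, càdlàg processes $Y$ with values in $[0,y]$, where $y\le1$.

Let $\zeta$ be an independent exponential time of rate $\rho$, and set

$$S=\sup_{t\le\zeta}Z_t,\qquad J=-\inf_{t\le\zeta}Z_t,\qquad \Phi(x)=\mathbb E f(x+S),\qquad c(y)=\rho\kappa+\lambda(1+\log y).$$

The function $\Phi$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$. The cost $c(y)$ is positive exactly for $y>y^\lambda:=e^{-1-\rho\kappa/\lambda}$. For these $y$ put $b_\lambda(y)=\Phi^{-1}(c(y))$.

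A *threshold function* is a continuous, strictly increasing $b:(y^\lambda,1]\to\mathbb R$ with $b\le b_\lambda$. We set $b=-\infty$ on $(0,y^\lambda]$. The inverse of $b$, extended by $1$ to the right, is an *admissible boundary* $g$. All initial boundaries allowed in [7] are admissible. Let $g_\lambda$ correspond to $b_\lambda$.

Let $V_g$ be the value of the reflection policy $Y_t=y\wedge g(\inf_{s\le t}X_s)$. For numbers $b$ and $c$, define

$$v^{b,c}(x)=\rho^{-1}\,\mathbb E\big[(\Phi(x-J)-c)\mathbf 1_{\{x-J>b\}}\big]. \tag{2.2}$$

**Proposition 2.3.** *Under Assumptions 2.1(b) and 2.2,*

$$V_g(x,y)=\int_0^y v^{b(z),c(z)}(x)\,dz$$

*for every admissible $g$, and $V^\lambda=V_{g_\lambda}$.*

Thus $v^{b(y),c(y)}$ is the marginal value $\partial_yV_g(\cdot,y)$ at level $y$. The level $y=e^{-1}$ carries the unregularized problem.

## 3. The speed of policy iteration

Assumptions 2.1 and 2.2 hold throughout this section.

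### 3.1. The algorithm

Starting from an admissible $g_0$, the iteration of [7] is

$$g_{k+1}(x)=\begin{cases}\max\{y<g_k(x):\ \partial_x\partial_yV_{g_k}(x,y)=0\}&\text{if }\lim_{y\uparrow g_k(x)}\partial_x\partial_yV_{g_k}(x,y)<0,\\ g_k(x)&\text{otherwise.}\end{cases} \tag{3.1}$$

The limit may be $-\infty$. In the Brownian case it is the left derivative used in [7].

**Proposition 3.1.** *For $c>0$ and $b\le\Phi^{-1}(c)$, the function $v^{b,c}$ has a unique minimizer $T_c(b)$ on $[b,\infty)$, where its value at $b$ is read as the right limit. The map $T_c$ is nondecreasing, and $T_c(b)<\Phi^{-1}(c)$ whenever $b<\Phi^{-1}(c)$. All $g_k$ are well defined and admissible, and their threshold functions satisfy*

$$b_{k+1}(y)=T_{c(y)}(b_k(y)).$$

### 3.2. Two-sided error bounds

By Rogers' theorem, the law $U$ of $J$ consists of an atom $p\ge0$ at zero and a positive, completely monotone density $u$ on $(0,\infty)$. Write $U(t)=\mathbb P(J\le t)$ and define

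$$R(t)=\frac{U(t)}{u(t)},\qquad Q(\delta)=\inf\{t>0:R(t)\ge\delta\}.$$

Since $R'=1-Uu'/u^2>1$, both $R(t)$ and $R(t)-t$ are increasing.

Fix a level $y\in(y^\lambda,1]$ with $b_0(y)<b_\lambda(y)$, and put

$$\delta_k=b_\lambda(y)-b_k(y),\qquad N(\varepsilon)=\inf\{k:\delta_k\le\varepsilon\}.$$

**Theorem 3.2 (Error bounds and convergence criterion).** *For all $k\ge0$,*

$$Q(\delta_k)\le\delta_k-\delta_{k+1}\le Q(e^{\delta_k}-1), \tag{3.2}$$

$$e^{-\delta_k}\big(\delta_k-Q(\delta_k)\big)\le\delta_{k+1}\le\delta_k-Q(\delta_k). \tag{3.3}$$

*For all $k\ge1$ and $s>0$,*

$$\min\{\delta_0,\ e^{-\delta_0}(R(s)-s)\}-ks\ \le\ \delta_k\ \le\ R(\delta_0/k). \tag{3.4}$$

*In particular, $\delta_k\to0$ if and only if $p=0$ or $u(0+)=\infty$.*

Given $\delta_0$, these bounds do not involve $f$, $\kappa$, $\lambda$ or $y$. Changing the temperature therefore cannot improve any of the rates below.

### 3.3. Exact rates

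**Theorem 3.3 (Geometric Brownian motion).** *Let $Z_t=(\mu-\sigma^2/2)t+\sigma W_t$ with $\sigma>0$. Let $\beta>0$ solve $\frac12\sigma^2\beta(\beta+1)-\mu\beta=\rho$. Then $\delta_{k+1}/\delta_k^2\to\beta/2$. Moreover, for fixed $\delta_0$ and as $\beta\to\infty$,*

$$N(\varepsilon)=(1+o(1))\frac{\beta\delta_0}{\log\beta}+\log_2\log\frac1{\beta\varepsilon},$$

*uniformly in $0<\varepsilon\le1/(2\beta)$ and in $f,\kappa,\lambda,y$.*

For $\mu>0$ and $\sigma\downarrow0$, the first term is asymptotic to $\mu\delta_0/(\sigma^2\log(1/\sigma))$.

Next consider the CGMY family [4]. Take $C,G,d>0$, $M>1$, $\sigma\ge0$ and $\alpha\in[-1,2)\setminus\{1\}$. The Lévy density is $Ce^{-Mz}z^{-1-\alpha}$ for $z>0$ and $Ce^{-G|z|}|z|^{-1-\alpha}$ for $z<0$. The exponent $\psi(s)=\log\mathbb Ee^{sZ_1}$ is

$$\psi(s)=ds+\tfrac12\sigma^2s^2+C\,\Gamma(-\alpha)\big[(M-s)^\alpha-M^\alpha+(G+s)^\alpha-G^\alpha\big]. \tag{3.5}$$

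For $\alpha=0$ the last term is replaced by $-C\log(1-s/M)-C\log(1+s/G)$. We assume $\psi(1)<\rho$.

**Theorem 3.4 (The CGMY family).**

1. *If $\sigma>0$, then $\delta_k\to0$, and $\delta_{k+1}/\delta_k^{\min\{2,3-\alpha\}}$ has a limit in $(0,\infty)$.*

2. *If $\sigma=0$ and $1<\alpha<2$, then $\delta_{k+1}/\delta_k\to1-\alpha/2$.*

3. *If $\sigma=0$ and $0<\alpha<1$, then*
$$\delta_k\sim\Big(\frac{d\alpha}{C}\Big)^{1/(1-\alpha)}\Big(\frac{\alpha}{(1-\alpha)k}\Big)^{\alpha/(1-\alpha)}.$$

4. *If $\sigma=0$ and $\alpha=0$, then*
$$\delta_k\sim\frac{d}{C\log k},\qquad \log N(\varepsilon)\sim\frac{d}{C\varepsilon}.$$
*If also $b_0<b_\lambda$ on all of $(y^\lambda,1]$, then for every $x\in\mathbb R$,*
$$\liminf_{k\to\infty}\ (\log k)^2\,(V^\lambda-V_{g_k})(x,y)>0.$$

5. *If $\sigma=0$ and $-1\le\alpha<0$, then $\inf_k\delta_k>0$.*

**Remark 3.5.** Positive drift is natural in the variance gamma model. It is automatic when the expected growth rate $\psi(1)$ is nonnegative and the jumps are skewed downwards in the sense that $M>G+1$.

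In cases 3–5 one has $p>0$, so smooth fit fails at the optimal boundary. The iteration nevertheless converges in cases 3 and 4.

## 4. Limits to improvement

### 4.1. No general rate

**Theorem 4.1 (Arbitrarily slow convergence).** *Fix $\rho>0$ and a positive sequence $a_k\to0$. There are two processes satisfying Assumption 2.1 for which the following holds, for every $f$ satisfying Assumption 2.2 and all $\kappa,\lambda,y$ and $\delta_0>0$.*

1. *For the first, $\delta_k\to0$ and $\delta_k\ge a_k$ for all large $k$.*
2. *For the second, the optimal marginal value is $C^1$ in $x$, $\delta_k\to0$, and $\delta_k\ge a_k$ for infinitely many $k$.*

### 4.2. A lower bound for all safe rules

A scheme whose continuation region only shrinks cannot recover from passing the optimal threshold. This motivates the next definition.

**Definition 4.2.** A *model* is a triple $(\rho,Z,f)$ in which $Z$ satisfies Assumption 2.1, and $f$ is a continuous increasing bijection of $\mathbb R$ onto $(0,\infty)$ with $f(x)=O(e^x)$ as $x\to\infty$.

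A *level rule* is a map $\mathcal T$ that receives $b$, $c$ and the whole function $v^{b,c}$, and returns a new threshold. It is *safe* if

$$\mathcal T(b,c,v^{b,c})\le\Phi^{-1}(c)$$

in every model, whenever $c>0$ and $b<\Phi^{-1}(c)$.

**Theorem 4.3 (The longest safe step).** *The rule that returns the largest minimizer of $v^{b,c}$ on $[b,\infty)$ is safe. Conversely, in every model satisfying Assumption 2.2, every safe rule obeys*

$$\mathcal T(b,c,v^{b,c})\le T_c(b)\qquad\text{for all }c>0,\ b<\Phi^{-1}(c).$$

*Hence any sequence of safe rules started at $b_0(y)$ has error at least $\delta_k$ after $k$ steps, for every $k$.*

In particular, every such scheme needs at least $\exp((d/C+o(1))/\varepsilon)$ evaluations in the variance gamma model of Theorem 3.4. Every such scheme fails in case 5 of that theorem.

**Remark 4.4 (Scope).** This is a lower bound for a class of algorithms. A level rule is not told $\rho$, $Z$ or $f$, and it does not compare levels or past evaluations. It must also be safe for profits outside Assumption 2.2 and for decreasing processes.

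Some restriction is necessary. If $\Phi(b)\ne c$, the sign of $v^{b,c}$ just to the right of $b$ is that of $\Phi(b)-c$. Bisection, which overshoots and remembers, therefore needs only $O(\log(1/\varepsilon))$ exact evaluations.

### 4.3. Rare crashes

**Proposition 4.5.** *Fix $\rho,\sigma,\kappa,\lambda>0$, $\mu<\rho$, and a Poisson process $P$ of any positive intensity, independent of $W$. There exist $L>0$, $\theta\in(0,1)$, $x_0\in\mathbb R$ and an admissible $g_0$ with smooth threshold function such that, for*

$$Z_t=(\mu-\sigma^2/2)t+\sigma W_t-LP_t,\qquad f(x)=e^{\theta x},$$

*the update (3.1) gives $g_1(x_0)<g_\lambda(x_0)$. Since (3.1) never raises the boundary, the iteration cannot converge to $g_\lambda$.*

## 5. Detailed Proofs

We use the following published results. A hat denotes the Laplace transform. A *mixture* is a mixture of exponential laws, with an atom at zero allowed.

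**(F1)** The variable $Z_\zeta+J$ is independent of $J$ and has the law of $S$ [13, Chapter 6].

**(F2)** Complete Bernstein functions are the Laplace exponents of possibly killed subordinators with completely monotone jumps. They form a convex cone. If $\phi\not\equiv0$ is one, then so is $s/\phi(s)$. Such a $\phi$ is holomorphic off $(-\infty,0]$ and satisfies

$$\frac{\phi'(s)}{\phi(s)}=\int_0^\infty\frac{\eta(r)}{(r+s)^2}\,dr,\qquad \eta(r)=\frac1\pi\arg\phi(-r+i0)\in[0,1]\ \text{ a.e.} \tag{5.1}$$

A probability law on $[0,\infty)$ is a mixture if and only if the reciprocal of its Laplace transform is a complete Bernstein function. See [16, Chapters 6, 7 and 9] and [12, Section 3.2].

**(F3)** Under Assumption 2.1(a), $U$ is a mixture [15], [12, Theorem 1.1].

**(F4)** If $Z$ has a Gaussian part, then $J$ has a bounded, continuous, strictly positive density on $[0,\infty)$. Indeed, $U$ is a multiple of the potential measure of a killed subordinator with positive drift [13, Chapters 5–7].

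We also use Karamata's Tauberian theorem and the monotone density theorem [2, Section 1.7].

By (F2), every mixture $U$ other than the point mass at zero occurs under Assumption 2.1. It suffices to let $-Z$ be the subordinator with exponent $\rho(1/\hat U-1)$. In that case $S=0$ and $\Phi=f$.

### 5.1. Proof of Proposition 2.3

By (F1), $\mathbb Ee^S\,\mathbb Ee^{-J}=\mathbb Ee^{Z_\zeta}<\infty$. Assumption 2.2 gives $0\le f''\le f'\le f\le f(0)(1+e^x)$. Hence $\Phi$ also satisfies Assumption 2.2. In particular,

$$1\le\Phi'(x+s)/\Phi'(x)\le e^s\qquad(s\ge0). \tag{5.2}$$

The running reward in (2.1) equals $\int_0^{Y_t}(f(X_t)-c(z))\,dz$. With $\tau_z=\inf\{t:Y_t\le z\}$, the value of $Y$ is therefore

$$\rho^{-1}\int_0^y\mathbb E\big[(f(X_\zeta)-c(z))\mathbf 1_{\{\zeta<\tau_z\}}\big]\,dz.$$

For the reflection policy, $\{\zeta<\tau_z\}=\{x-J>b(z)\}$. Then (F1) gives the formula for $V_g$.

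For any stopping time $\tau$, let $m_\tau=\inf_{\tau\le t\le\zeta}X_t$, so that $m_0=x-J$. By (F1) and the strong Markov property,

$$\mathbb E[f(X_\zeta)-c;\ \zeta<\tau]=\mathbb E[\Phi(m_0)-c]-\mathbb E[\Phi(m_\tau)-c;\ \tau\le\zeta].$$

Since $m_\tau\ge m_0$, this is at most $\mathbb E(\Phi(m_0)-c)^+$. Reflection at $g_\lambda$ attains this bound at every level. ∎

### 5.2. Proof of Proposition 3.1

*Step 1: One level.* Let $b\le b^*:=\Phi^{-1}(c)$, $x>b$ and $t=x-b$. Differentiating (2.2), we find two expressions for $D(x;b,c):=\rho\,\partial_xv^{b,c}(x)$:

$$D=\int_{[0,t]}\Phi'(x-s)\,U(ds)-(c-\Phi(b))\,u(t), \tag{5.3}$$

$$D=p\,\Phi'(x)+\int_0^t\Phi'(x-s)\big(u(s)-u(t)\big)\,ds-(c-\Phi(x))\,u(t). \tag{5.4}$$

The function $\Phi'$ is positive and nondecreasing, and $u$ is strictly decreasing. So (5.3) shows that $D$ is strictly increasing in $x$, and (5.4) shows that $D>0$ for $x\ge b^*$. The unique minimizer is thus

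$$T_c(b)=\inf\{x>b:D(x;b,c)>0\},$$

and $T_c(b)<b^*$ when $b<b^*$. Joint continuity of $D$ and strict monotonicity in $x$ make $T$ continuous in $(b,c)$. Moreover,

$$\partial_bD=(c-\Phi(b))\,u'(t)\le0,\qquad\partial_cD=-u(t)<0. \tag{5.5}$$

The first inequality shows that $T_c$ is nondecreasing.

*Step 2: All levels.* Let $g$ be admissible, and let $\tilde g$ be its update. By (5.5), the function

$$y\mapsto\rho\,\partial_x\partial_yV_g(x,y)=D(x;b(y),c(y))$$

is continuous and strictly decreasing on $(y^\lambda,g(x))$. It is positive for $y<g_\lambda(x)$. For $y\le y^\lambda$ it equals $\mathbb E\Phi'(x-J)>0$.

So $\tilde g$ is well defined. For $y\in(y^\lambda,1)$, we have $y<\tilde g(x)$ exactly when $x>b(y)$ and $D(x;b(y),c(y))>0$. This means $x>\tilde b(y):=T_{c(y)}(b(y))$.

By Step 1, $\tilde b$ is continuous and $\tilde b\le b_\lambda$. For strict monotonicity, take $y_1<y_2$, write $b_i=b(y_i)$ and $c_i=c(y_i)$, and let $x=\tilde b(y_1)$. If $x<b_2$, we are done. Otherwise $x>b_1$ and $D(x;b_1,c_1)=0$. By (5.5) and continuity, some $x'>x$ satisfies

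$$D(x';b_2,c_2)\le D(x';b_1,c_2)<0.$$

Hence $\tilde b(y_2)>x$. ∎

### 5.3. Proof of Theorem 3.2

Write $b=b_k(y)$, $x=b_{k+1}(y)$, $b^*=b_\lambda(y)$ and $t=x-b=\delta_k-\delta_{k+1}$.

*Step 1: One iteration.* Suppose first that $t>0$, so that $D(x;b,c)=0$. By (5.3) and (5.2),

$$\Phi'(b)\,U(t)\le(c-\Phi(b))\,u(t)\le\Phi'(b)(e^{\delta_k}-1)\,u(t).$$

This is the upper bound in (3.2).

In (5.4), the first two terms add up to a number between $\Phi'(b)(U(t)-tu(t))$ and $\Phi'(x)(U(t)-tu(t))$. Also, $c-\Phi(x)$ lies between $\delta_{k+1}\Phi'(x)$ and $\delta_{k+1}\Phi'(b^*)$. With (5.2), this gives

$$e^{-\delta_k}(R(t)-t)\le\delta_{k+1}\le R(t)-t. \tag{5.6}$$

The right inequality says that $\delta_k\le R(t)$, so $t\ge Q(\delta_k)$. Since $R(t)-t$ increases, it follows that $R(t)-t\ge\delta_k-Q(\delta_k)$. This proves (3.2) and (3.3).

If $t=0$, then $D(b+;b,c)\ge0$. By (5.3), $p\,\Phi'(b)\ge\delta_k\Phi'(b)\,u(0+)$. Thus $\delta_k\le R(0+)$ and $Q(\delta_k)=0$, so (3.2) and (3.3) hold again.

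*Step 2: Many iterations.* By (5.6), any step longer than $s$ ends at an error of at least $e^{-\delta_0}(R(s)-s)$. Consider the last such step among the first $k$, if there is one. All later steps have length at most $s$, which gives the lower bound in (3.4).

Each of the first $k$ steps has length at least $Q(\delta_k)$. Hence $kQ(\delta_k)\le\delta_0$, which gives the upper bound.

If $R(0+)=0$, the upper bound tends to zero. Otherwise, letting $s\downarrow0$ gives $\delta_k\ge\min\{\delta_0,e^{-\delta_0}R(0+)\}>0$. Finally, $R(0+)=p/u(0+)$. ∎

### 5.4. Proof of Theorem 3.3

Here $J$ is exponential with rate $\beta$, so $Q(\delta)=\beta^{-1}\log(1+\beta\delta)$. Put $z_k=\beta\delta_k$ and $F(z)=z-\log(1+z)$. Then (3.3) becomes

$$e^{-\delta_k}F(z_k)\le z_{k+1}\le F(z_k).$$

Since $F(z)\sim z^2/2$ at zero, the first claim follows.

Let $k_1$ be the first index with $z_k\le1$. By (3.2), a step lowers $z_k$ by at most $\log(1+\beta(e^{\delta_0}-1))\sim\log\beta$. It lowers $z_k$ by at least $\log(\beta/\log^2\beta)$ while $z_k>\beta/\log^2\beta$, and by at least $\log2$ while $z_k>1$. Therefore $k_1\sim\beta\delta_0/\log\beta$.

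We have $z_{k_1}\ge e^{-\delta_0}F(1)$, and $z^2/4\le F(z)\le z^2/2$ on $[0,1]$. Hence, for some $a\in(0,1)$ depending only on $\delta_0$,

$$a^{2^j}\le z_{k_1+j}\le2\cdot2^{-2^j}\qquad(j\ge0).$$

It follows that $N(\varepsilon)-k_1=\log_2\log(1/(\beta\varepsilon))+O(1)$, with a constant depending only on $\delta_0$. ∎

### 5.5. Proof of Theorem 3.4

*Step 1: The function $\eta$.* Let $\phi=1/\hat U$. By (F1), on the imaginary axis,

$$\rho\,\phi(s)=(\rho-\psi(s))\,\mathbb Ee^{sS}.$$

Both sides are holomorphic in $\{\operatorname{Re}s<0<\operatorname{Im}s\}$ and continuous up to the positive imaginary axis. So they agree in that quadrant.

As $\mathbb Ee^{-rS}>0$, we get $\pi\eta(r)=\arg w(r)$ for large $r$, where $w(r)=\rho-\psi(-r+i0)$. From (3.5) and Euler's reflection formula, for $r>G$,

$$\operatorname{Im}w(r)=\frac{\pi C}{\Gamma(1+\alpha)}(r-G)^\alpha.$$

This also holds for $\alpha=0$, and for $\alpha=-1$ with $1/\Gamma(0)=0$.

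*Step 2: $\sigma>0$.* Here $\operatorname{Re}w(r)\sim-\sigma^2r^2/2$, so

$$1-\eta(r)=\Big(\frac{2C}{\sigma^2\Gamma(1+\alpha)}+o(1)\Big)r^{\alpha-2}.$$

Integrating (5.1) gives, for some $u_0\in(0,\infty)$,

$$s\hat U(s)=u_0\exp\Big(-\int_0^\infty\frac{1-\eta(r)}{r+s}\,dr\Big).$$

Thus $p=0$ and $u(0+)=u_0$.

Put $a=\min\{1,2-\alpha\}$. Then $u_0-s\hat U(s)\sim As^{-a}$ as $s\to\infty$, with $A>0$. For $\alpha<1$, positivity holds because $\eta=1$ a.e. would contradict $\phi(0)=1$.

The function $u_0-s\hat U(s)$ is the Laplace transform of $-u'$. Karamata's theorem gives $u_0-u(t)\sim A't^a$ as $t\downarrow0$, with $A'>0$. Hence

$$R(t)-t=\frac1{u(t)}\int_0^t(u(s)-u(t))\,ds\sim A''t^{1+a},\qquad A''>0.$$

So $\delta-Q(\delta)\sim A''\delta^{1+a}$, and (3.3) proves part 1.

*Step 3: $\sigma=0$ and $1<\alpha<2$.* Now

$$w(r)\sim-2C\,\Gamma(-\alpha)\cos(\pi\alpha/2)\,e^{i\pi\alpha/2}r^\alpha,$$

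and the real coefficient is positive. Thus $\eta(r)\to\alpha/2$, and (5.1) gives $s\phi'(s)/\phi(s)\to\alpha/2$.

So $\phi$ is regularly varying with index $\alpha/2$. The Tauberian and monotone density theorems give $tu(t)/U(t)\to\alpha/2$ as $t\downarrow0$. Hence $Q(\delta)\sim\alpha\delta/2$, and (3.3) proves part 2.

*Step 4: $\sigma=0$ and $\alpha<1$.* Now $\operatorname{Re}w(r)\sim dr$, so

$$\eta(r)=\Big(\frac{C}{d\,\Gamma(1+\alpha)}+o(1)\Big)r^{\alpha-1}.$$

Integrating (5.1) shows that $p>0$ and that $\hat U(s)=p\exp\int_0^\infty\eta(r)(r+s)^{-1}dr$. Therefore

$$\hat u(s)\sim p\int_0^\infty\frac{\eta(r)}{r+s}\,dr\qquad(s\to\infty). \tag{5.7}$$

If $\alpha<0$, then $\eta$ is integrable, and $u(0+)=\lim s\hat u(s)<\infty$. Theorem 3.2 gives part 5.

If $0<\alpha<1$, then (5.7) gives $\hat u(s)\sim\frac{pC}{d\alpha}\Gamma(1-\alpha)s^{\alpha-1}$. Hence $u(t)\sim\frac{pC}{d\alpha}t^{-\alpha}$ and $R(t)\sim\frac{d\alpha}{C}t^\alpha$. By (3.2),

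$$\delta_k-\delta_{k+1}\sim B\delta_k^{1/\alpha},\qquad B=(C/(d\alpha))^{1/\alpha}.$$

With $m=1/\alpha-1$, we obtain $\delta_{k+1}^{-m}-\delta_k^{-m}\to mB$. Thus $\delta_k\sim(mBk)^{-1/m}$, which is part 3.

If $\alpha=0$, then $\hat u(s)\sim\frac{pC}{d}\frac{\log s}{s}$. Hence $u(t)\sim\frac{pC}{d}\log(1/t)$ and

$$R(t)\sim\frac{d}{C\log(1/t)}.$$

The upper bound in (3.4) gives $\limsup\delta_k\log k\le d/C$. Apply the lower bound to the iteration restarted at step $j$, with $s=1/(k\log^2k)$. This gives $\liminf\delta_k\log k\ge e^{-\delta_j}d/C$. Letting $j\to\infty$ proves the asymptotics of $\delta_k$, and so those of $N(\varepsilon)$.

It remains to treat the values. Write $\delta_k(z)$ for the error at level $z$. For $y^\lambda<z<y\wedge g_\lambda(x)$, the contribution of this level to $\rho(V^\lambda-V_{g_k})(x,y)$ is

$$\int_{b_k(z)}^{b_\lambda(z)}(c(z)-\Phi(r))\,u(x-r)\,dr\ \ge\ \tfrac12\,\delta_k(z)^2\,\Phi'(b_0(z))\,u(x-b_0(z)).$$

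The other levels contribute nonnegatively. Fatou's lemma completes part 4. ∎

### 5.6. Proof of Theorem 4.1

We may assume that $a_k\ge1/k$. If $R(k^{-2})\ge\sqrt{a_k}$, then (3.4) with $s=k^{-2}$ gives

$$\delta_k\ge\min\{\delta_0,\ e^{-\delta_0}(\sqrt{a_k}-k^{-2})\}-1/k.$$

This exceeds $a_k$ once $k$ is large. Since every nontrivial mixture occurs as $U$, it suffices to construct suitable mixtures.

*Step 1: The first process.* Choose integers $K_1\ge2$ and $K_{n+1}\ge2K_n$ such that $a_k\le(2n+2)^{-2}$ for $k\ge K_n$. Set

$$u(t)=\sum_{n\ge1}e^{-K_n^2t},\qquad p=1-\sum_{n\ge1}K_n^{-2}\ge\tfrac12.$$

Then $u(0+)=\infty$, so $\delta_k\to0$. For $K_n\le k<K_{n+1}$ we have

$$u(k^{-2})\le n+\sum_{j\ge0}e^{-4^j}\le n+1.$$

Thus $R(k^{-2})\ge1/(2n+2)\ge\sqrt{a_k}$.

*Step 2: The second process.* Put $r_1=1$. Given $r_n$, choose an integer $K_n>r_n$ with

$$\sqrt{a_{K_n}}\le\frac{2^{-n-2}}{r_n+1},$$

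and put $r_{n+1}=K_n^4$. Let $p=0$ and $u(t)=\sum_{n\ge1}2^{-n}r_ne^{-r_nt}$.

At $s=K_n^{-2}$, the term with index $n+1$ alone gives $U(s)\ge2^{-n-2}$. For $j>n$ we have $r_je^{-r_js}\le r_je^{-\sqrt{r_j}}\le1$. Hence $u(s)\le r_n+1$, and $R(K_n^{-2})\ge\sqrt{a_{K_n}}$.

Since $p=0$, we have $\delta_k\to0$. Also, (5.3) with $b=b^*$ shows that $D(b^*+t;b^*,c)\to0$ as $t\downarrow0$. So the optimal marginal value is $C^1$. ∎

### 5.7. Proof of Theorem 4.3

Let $b<b^*=\Phi^{-1}(c)$ and $v=v^{b,c}$.

*Step 1: The minimizing rule is safe.* In any model, for $x\ge b^*$,

$$\rho v(x)=p(\Phi(x)-c)+\int_b^{b^*}(\Phi(r)-c)\,u(x-r)\,dr+\int_0^{x-b^*}(\Phi(x-s)-c)\,u(s)\,ds.$$

Each term is nondecreasing in $x$. The second is strictly increasing, because $\Phi<c$ on $[b,b^*)$ and $u$ strictly decreases. All minimizers therefore lie in $[b,b^*]$.

*Step 2: A second model with the same evaluation.* Now let Assumption 2.2 hold, and put $h(t)=\Phi(b+t)-c$ for $t\ge0$. This function is convex and increasing, with $h(0)<0$. With convolutions taken over $[0,t]$,

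$$\rho\,v(b+t)=(h*U)(t)\qquad(t>0).$$

Fix $L>0$ and $q\in(0,1)$, and let $\phi=1/\hat U$. By (F2), $s\hat U(s)=s/\phi(s)$ is a complete Bernstein function. So there is a mixture $\nu$ with

$$\hat\nu(s)=\frac{L}{L+s\hat U(s)}.$$

Define

$$\tilde U=(1-q)\,U*\sum_{n\ge0}q^n\nu^{*n},\qquad\tilde h=h-q\,h*\nu.$$

Then $\tilde h*\tilde U=(1-q)\,h*U$.

The Laplace transform of the probability law $\tilde U$ is

$$(1-q)\hat U\,\frac{L+s\hat U}{(1-q)L+s\hat U}=(1-q)\hat U(s)+\frac{q}{\phi(s)+s/((1-q)L)}.$$

By (F2), $\tilde U$ is a mixture. It is not concentrated at zero.

Write $\bar\nu(t)=\nu((t,\infty))$. Integration by parts gives $\tilde h=(1-q)h+qh_L$, where

$$h_L(t)=h(0)\,\bar\nu(t)+\int_0^th'(t-s)\,\bar\nu(s)\,ds. \tag{5.8}$$

Both terms in (5.8) are continuous and nondecreasing, because $h(0)<0$ and $h'$ is positive and nondecreasing. Hence $\tilde h$ is continuous, strictly increasing and unbounded. It satisfies $h(0)\le\tilde h(0)<0$ and $\tilde h(t)=O(e^t)$.

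Set $\tilde f(b+t)=c+\tilde h(t)$ for $t\ge0$. Then $\tilde f(b)\ge\Phi(b)>0$, and we extend by $\tilde f(x)=\tilde f(b)e^{x-b}$ for $x<b$. Let $\tilde\rho=(1-q)\rho$, and let $\tilde Z$ be the decreasing process that realizes $\tilde U$ at discount rate $\tilde\rho$.

The triple $(\tilde\rho,\tilde Z,\tilde f)$ is a model with $\tilde\Phi=\tilde f$ and $b<\tilde\Phi^{-1}(c)$. Its evaluation is

$$\tilde v(b+t)=\tilde\rho^{-1}(\tilde h*\tilde U)(t)=\rho^{-1}(h*U)(t)=v(b+t)\qquad(t>0),$$

and both functions vanish on $(-\infty,b]$. Taking $\tilde\kappa=\kappa/(1-q)$ also leaves the cost $c(\cdot)$ unchanged. A level rule thus returns the same threshold in both models.

*Step 3: The optimal threshold of the second model.* The probability measure $L\bar\nu(s)\,ds$ has Laplace transform $\hat U\hat\nu$, which tends to $\hat U$ as $L\to\infty$. These measures therefore converge weakly to $U$. Their densities are monotone and $u$ is continuous, so $L\bar\nu(t)\to u(t)$ for each $t>0$.

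Since $U$ has no atom at $t>0$, comparing (5.8) with (5.3) gives

$$\lim_{L\to\infty}L\,h_L(t)=h(0)u(t)+\int_{[0,t]}h'(t-s)\,U(ds)=D(b+t;b,c).$$

Take any $t$ with $b+t>T_c(b)$, so that this limit is positive. Choose $L$ with $h_L(t)>0$. Then choose $q$ so close to $1$ that $\tilde h(t)>0$. Safety in the second model forces

$$\mathcal T(b,c,v)\le\tilde\Phi^{-1}(c)<b+t.$$

Letting $b+t\downarrow T_c(b)$ proves the one-step bound.

Finally, let $b'_k$ be generated by safe rules, with $b'_0=b_0(y)$. If $b'_k\le b_k(y)$, then Proposition 3.1 gives

$$b'_{k+1}\le T_c(b'_k)\le T_c(b_k(y))=b_{k+1}(y).$$

The last claim follows by induction. ∎

### 5.8. Proof of Proposition 4.5

*Step 1: The crash size.* By (F4), $p=0$ and $u$ is bounded, continuous and positive. Formulas (5.3) and (5.4) remain valid.

Consider the event that exactly one crash occurs before $\zeta$, while the continuous part of $Z$ stays in $[-1,1]$ up to $\zeta$. Its probability $\omega>0$ does not depend on $L$, and on it $|J-L|\le1$. Take $L>1+2/\omega$. Some $t_0\in[L-1,L+1]$ has $u(t_0)\ge\omega/2$, and then $R(t_0)\le2/\omega<t_0$.

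*Step 2: The profit.* Let $x_0=b_\lambda(e^{-1})$, so that $\Phi(x)=\rho\kappa e^{\theta(x-x_0)}$. With $t=x_0-b$, formula (5.4) reads

$$D(x_0;b,c(y))=u(t)\big(m_\theta(t)-\lambda(1+\log y)\big),$$

where

$$m_\theta(t)=\theta\rho\kappa\int_0^te^{-\theta s}\Big(\frac{u(s)}{u(t)}-1\Big)ds.$$

As $\theta\downarrow0$, $m_\theta(t)/\theta\to\rho\kappa(R(t)-t)$ uniformly on $[0,t_0]$. Fix $\theta$ so small that $m_\theta(t_0)<0$ and $m_\theta<\lambda/4$ on $[0,t_0]$. Choose $t_1\in(0,t_0)$ with $m_\theta<0$ on $[t_1,t_0]$.

*Step 3: The initial boundary.* Take a smooth threshold function with

$$b_0(e^{-1})=x_0-t_0,\qquad b_0(e^{-3/4})=x_0-t_1,\qquad b_0(e^{-1/2})=x_0.$$

This is compatible with $b_0\le b_\lambda$, since $b_\lambda$ is strictly increasing and $b_\lambda(e^{-1})=x_0$.

On $[e^{-1},e^{-3/4}]$ we have $m_\theta(t)<0\le\lambda(1+\log y)$. On $[e^{-3/4},e^{-1/2}]$ we have $m_\theta(t)<\lambda/4\le\lambda(1+\log y)$. So $\partial_x\partial_yV_{g_0}(x_0,y)$ is negative on $[e^{-1},g_0(x_0))$, with a negative limit at the right end.

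By (5.3) and the boundedness of $u$, this derivative is continuous in $y$ and positive for $y\le y^\lambda$. Its largest zero therefore exists and lies below $e^{-1}=g_\lambda(x_0)$. ∎

## 6. Conclusion

With completely monotone jumps and exact evaluation, the asymptotic speed of the policy iteration of [7] is decided by the law of the running infimum near zero. The quadratic convergence of the Brownian case does not persist in general. The scheme can be exponentially slow in a standard jump model, and no safe level rule does better. A method that is fast for all these models must use something such rules do not, for instance memory, comparison of levels, knowledge of the model, or the freedom to overshoot and return. The sample complexity of the model-free version is not addressed here.

## References

[1] L. Alili and A. E. Kyprianou, Some remarks on first passage of Lévy processes, the American put and pasting principles, *Ann. Appl. Probab.* 15 (2005), 2062–2080.

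[2] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[3] S. Boyarchenko and S. Levendorskiĭ, *Irreversible Decisions under Uncertainty*, Springer, 2007.

[4] P. Carr, H. Geman, D. B. Madan and M. Yor, The fine structure of asset returns: an empirical investigation, *J. Business* 75 (2002), 305–332.

[5] D. Chee, N. Frikha and L. Li, A monotone limit approach to entropy-regularized American options, arXiv:2602.18062; see also [6].

[6] D. Chee, N. Frikha and L. Li, Entropy-regularized penalization schemes and reflected BSDEs with singular generators, arXiv:2602.18078.

[7] J. Dianetti, G. Ferrari and R. Xu, Reinforcement learning in real option models, arXiv:2602.15643.

[8] J. Dianetti, G. Ferrari and R. Xu, Exploratory optimal stopping: a singular control formulation, arXiv:2408.09335, version of March 2026.

[9] Y. Dong, Randomized optimal stopping problem in continuous time and reinforcement learning algorithm, *SIAM J. Control Optim.* 62 (2024), 1590–1614.

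[10] G. Ferrari and P. Salminen, Irreversible investment under Lévy uncertainty: an equation for the optimal boundary, *Adv. in Appl. Probab.* 48 (2016), 298–314.

[11] S. Kumar and K. Muthuraman, A numerical method for solving singular stochastic control problems, *Oper. Res.* 52 (2004), 563–582.

[12] M. Kwaśnicki, Fluctuation theory for Lévy processes with completely monotone jumps, *Electron. J. Probab.* 24 (2019), 1–40.

[13] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, 2014.

[14] K. Muthuraman, A moving boundary approach to American option pricing, *J. Econom. Dynam. Control* 32 (2008), 3520–3537.

[15] L. C. G. Rogers, Wiener–Hopf factorization of diffusions and Lévy processes, *Proc. London Math. Soc.* (3) 47 (1983), 177–191.

[16] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

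[17] Z. Wang and Z. Zhou, Increasing-cap policy iteration for multidimensional optimal stopping, arXiv:2612.36162.
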